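# The Hessian spectrum of quantum neural networks across the overparametrization threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparametrizing a Quantum Neural Network (QNN) changes the curvature of its loss landscape. At a solution, the dynamical Lie algebra bounds the rank of the Hessian. Elsewhere this bound fails, and we ask what replaces it. We determine the limiting Hessian spectrum of efficiently universal periodic QNNs, at random initialization and at typical points of any loss level. The result holds for every ratio $\gamma$ between the number of parameters and the maximal quantum Fisher rank. The architecture enters only through the Fisher spectrum of a much shallower circuit. The remaining factor is a universal law whose $R$-transform is an explicit average of cotangents. It tends to a semicircle as $\gamma\to0$ and to a Cauchy distribution as $\gamma\to\infty$. For state preparation we obtain the exact fraction of negative eigenvalues. For the hardware efficient ansatz, it vanishes precisely when $\gamma<1$ and the nonzero loss is at most $\sin^2(\arccos\sqrt\gamma-\sqrt{\gamma(1-\gamma)})$. The overparametrization threshold is thus the endpoint of an explicit line of convexity transitions.

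## I. Introduction

The Hessian spectrum of a neural network tells us how many directions are stiff, flat or unstable. For classical networks, Pennington and Bahri modeled the Hessian as a Wishart matrix plus an independent Wigner matrix. They predicted a critical loss below which negative curvature disappears [1].

For Quantum Neural Networks (QNNs), Larocca, Ju, García-Martín, Coles and Cerezo defined overparametrization through the saturation of the rank of the Quantum Fisher Information Matrix (QFIM) [2]. They bounded this rank, and the rank of the Hessian at a solution, by the dimension of the Dynamical Lie Algebra (DLA). Their supplementary numerics show that the second bound fails at random points, where many eigenvalues of both signs appear. Which law do these eigenvalues follow, and does it detect the overparametrization threshold?

QNN Hessians have been studied numerically [3,4] and entry by entry [5,6]. The closest spectral theory replaces the landscape by a Wishart random field, whose Hessian is a shifted sum of a Wishart and a Gaussian matrix [7,8]. Reference [9] describes the Hessian entries at critical points of QNNs with algebraic structure. To our knowledge, the limiting spectrum has not been found for a gate-level circuit with a number of parameters comparable to the threshold.

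In this work we find it. The essential feature is that a second derivative depends on which of its two gates acts first. This ordering leads to mixtures of the *free tangent laws*, which Ejsmont and Lehner discovered as limits of sums of free commutators and anticommutators [10]. We prove that these laws govern QNN Hessians, allowing for the strong correlations between nearby gates. We then solve for the resulting phase diagram.

## II. Results

### A. Quantum Neural Networks

We consider $n$ qubits, with $d=2^n$, and a periodic circuit

$$U(\boldsymbol\theta)=e^{-i\theta_MH_M}\cdots e^{-i\theta_1H_1},\qquad H_{j+K}=H_j,\qquad M=KL .$$

The generators are traceless and have unit norm for $\langle H,H'\rangle=\operatorname{Tr}[HH']/d$. Each gate is periodic in its angle. The angles are independent and uniform over a period.

**Definition 1 (Efficient universality).** A family of QNNs is efficiently universal if $K$ and $\|H_k\|$ are at most $\mathrm{poly}(n)$, and every two-qubit gate between neighbors on a line is, up to a phase, a product of $\mathrm{poly}(n)$ gates $e^{-i\theta H_k}$.

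We study the energy and compilation losses of Ref. [2],

$$\mathcal L=\langle\psi|U^\dagger OU|\psi\rangle\quad(\|O\|\le1),\qquad\quad \mathcal L=1-|\operatorname{Tr}[V^\dagger U]|^2/d^2 .$$

State preparation is the energy loss with $O=\mathbb 1-|\phi\rangle\langle\phi|$. The maximal QFIM rank is $N=2d-2$ for the energy and $N=d^2-1$ for compilation. We let $n\to\infty$ with

$$M/N\to\gamma\in(0,\infty).$$

### B. Spectra in Quantum Landscape Theory

Call $O_f=U^\dagger OU$, or $W=V^\dagger U$, the *residual*. We sample the landscape in two ways.

- **(A) Random initialization.** For the energy loss, fix $O$ and $|\psi\rangle$ and draw $\boldsymbol\theta$.
- **(B) Prescribed residual.** Fix the residual, draw $\boldsymbol\theta$, and take the problem $O=UO_fU^\dagger$ or $V=UW^\dagger$. The problem is held fixed when differentiating.

For a Haar-random target, the residual is independent of $\boldsymbol\theta$. Ensemble (B) is then the exact conditional distribution given the residual, so it describes typical points at any loss level.

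The problem will enter through a pair of random variables $(s,\alpha)$. For the energy, let $o$ be a uniformly chosen eigenvalue of $O$, and let $\sigma^2$ be the variance of $O$ in the output state. We set

$$s=2(o-\mathcal L),\qquad \alpha=2\sigma. \tag{1}$$

In ensemble (A), $\mathcal L$ and $\sigma^2$ are replaced by the mean and variance of $o$. For compilation, choose the phase of $V$ so that $\operatorname{Tr}W\ge0$. Let $\varphi,\varphi'$ be independent, uniformly chosen eigenphases of $W$, and set

$$s=\sqrt{1-\mathcal L}\,(\cos\varphi+\cos\varphi'),\qquad \alpha=\sqrt{1-\mathcal L}\,(\sin\varphi-\sin\varphi'). \tag{2}$$

The architecture will enter through the operators $\tilde H_j=U_{\le j}^\dagger H_jU_{\le j}$, where $U_{\le j}$ is the product of the first $j$ gates.

**Definition 2 (Local Fisher law).** Let $\nu_n$ be the expected eigenvalue distribution of $G_{ij}=\langle\tilde H_i,\tilde H_j\rangle$ for a circuit of $\ell=\lfloor e^{\sqrt n}\rfloor$ layers. The QNN is *nondegenerate* if no limit point of $\nu_n$ has an atom at zero.

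Here $4G$ is the QFIM of the Choi state of a circuit that is exponentially shorter than the threshold. We assume that $\nu_n\to\nu$ weakly and that the law of $(s,\alpha)$ converges. Both hold along subsequences, since $\nu_n$ has mean one and $(s,\alpha)$ is bounded.

Finally, we recall two notions from free probability [11,12]. The $R$-transform of a law $\tau$ is defined by $z=1/g(z)+\mathcal R(g(z))$, where $g(z)=\int(z-x)^{-1}d\tau(x)$. The free multiplicative convolution $\nu\boxtimes\tau$ is the law of $a^{1/2}xa^{1/2}$, for freely independent $a\ge0$ and $x$ with laws $\nu$ and $\tau$.

### C. Theoretical Results

The proofs are outlined in the Methods and given in full in the Supplementary Information. Define

$$T_{s,\alpha}(u)=\frac{s+\alpha\tan\alpha u}{1-(s/\alpha)\tan\alpha u},\qquad T_{s,0}(u)=\frac{s}{1-su}.$$

**Theorem 1.** *For an efficiently universal QNN, in either ensemble, the eigenvalue distribution of $\nabla^2\mathcal L$ converges weakly in probability to $\nu\boxtimes\tau_\gamma$. Here $\tau_\gamma$ is the compactly supported law with*

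$$\mathcal R(z)=\mathbb E\big[T_{s,\alpha}(\gamma z)\big]. \tag{3}$$

The factor $\tau_\gamma$ does not depend on the generators, and $\nu$ depends on neither the problem nor $\gamma$. At an exact solution of state preparation or compilation, $(s,\alpha)=(2,0)$ and $\tau_\gamma$ is a Marchenko–Pastur law. For $\gamma>1$ it has an atom of mass $1-1/\gamma$ at zero, in agreement with the rank bound of Ref. [2]. Away from solutions the behavior is different.

**Theorem 2.** *Suppose that $\mathbb E|\alpha|>0$.*

1. *As $\gamma\to0$, the law $\tau_\gamma$, centered and scaled to unit variance, tends to the semicircle.*
2. *As $\gamma\to\infty$, the law $\tau_\gamma$ tends to the centered Cauchy distribution of scale $\mathbb E|\alpha|$.*
3. *If $\gamma>1$, then $\tau_\gamma$ gives positive mass to $(-\infty,0)$.*

For the energy loss, the Cauchy scale is twice the energy uncertainty of the output state.

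For state preparation we can count the negative eigenvalues. Writing $\mathcal L=\sin^2r$, Eq. (3) becomes

$$\mathcal R(z)=\sin2r\,\cot(r-\gamma z\sin2r). \tag{4}$$

**Theorem 3.** *Consider state preparation in ensemble (B), with limiting loss $\sin^2r$ and $0<r<\pi/2$. For every nondegenerate, efficiently universal QNN, the fraction of negative Hessian eigenvalues converges in probability to the same number $\iota(\gamma,r)$. It is zero if and only if*

$$\gamma<1\quad\text{and}\quad r\le r_c(\gamma)=\arccos\sqrt\gamma-\sqrt{\gamma(1-\gamma)}. \tag{5}$$

*Otherwise, $\zeta=\gamma\tan(r+\zeta)$ has a unique solution in the upper half-plane, and*

$$\iota(\gamma,r)=\frac1\pi\Big[\arg\zeta-\frac1\gamma\arg\sin(r+\zeta)\Big]. \tag{6}$$

*Here $\arg\zeta\in(0,\pi)$, and the second argument is the continuous branch that vanishes as $\zeta\to0$.*

It remains to check the hypotheses on a standard circuit. The hardware efficient ansatz of Ref. [2] is a brickwork on a line. Each brick is a CZ gate followed by $Y$ and $X$ rotations on both qubits. We omit its $2n$ initial rotations.

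**Theorem 4.** *With two of its layers taken as one period, the hardware efficient ansatz is an efficiently universal and nondegenerate periodic QNN.*

### D. Examples

**Pauli observable.** If $O$ is a non-identity Pauli string, random initialization gives $s=\pm2$ and $\alpha=2$. Then $\mathcal R(z)=2\tan(4\gamma z)$.

**Below the threshold.** The critical loss $\mathcal L_c=\sin^2r_c$ is about $0.33$, $0.079$ and $0.008$ at $\gamma=1/4$, $1/2$ and $3/4$. As $\gamma\uparrow1$,

$$\mathcal L_c\sim\tfrac49(1-\gamma)^3 .$$

**Above the threshold.** For $\gamma>1$ and $r\to0$, the solution $\zeta$ becomes purely imaginary and $\iota\to\frac12(1-1/\gamma)$. Half of the $M-N$ flat directions at a solution therefore acquire negative curvature at arbitrarily small positive loss.

## III. Discussion

We have extended the Hessian rank bound at solutions to a spectral law at every loss level. The law differs from the Wishart-plus-Gaussian model, whose $R$-transform is rational, since Eq. (4) has infinitely many poles.

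The result also gives the threshold a meaning in terms of curvature. In state preparation below the threshold, typical points of small loss are convex in all but $o(M)$ directions. Above it, no positive loss level has this property. The easier training observed in Ref. [2] thus coincides with the disappearance of a convex phase.

Our theorems have three limitations. They do not control $o(M)$ outlying eigenvalues. They concern typical points, which need not be critical points or the points an optimizer visits. They also do not cover DLAs of polynomial dimension, because the proof needs mixing to occur long before the threshold.

## IV. Methods

### Intuition behind the cotangent

The Hessian has entries $y_i^{\mathsf T}[S+\operatorname{sgn}(i-j)A]\,y_j$. Here $y_j$ is linear in $\tilde H_j$, the matrix $S$ is symmetric, and $A$ is antisymmetric. It is therefore a random compression of the integral operator with kernel $S+\operatorname{sgn}(t-t')A$, where $t\in[0,1]$ is the position in the circuit.

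For state preparation, the relevant eigenvalues of this operator are $\sin2r/(r+\pi m)$ with $m\in\mathbb Z$. They produce the partial fractions of the cotangent. At a solution only $m=0$ survives, while elsewhere the harmonic tail gives rise to the Cauchy limit. Harmonic spectra of this type are known from the geometry of parallel transport [13] and from second variations in optimal control [14].

### Sketch of the Proof of Theorem 1

We cut the circuit into long blocks separated by short buffers, and delete the rows and columns of the buffers. Each buffer is an approximate design of high order, so it can be replaced by a Haar unitary. We then exchange the blocks for Gaussian matrices one at a time. Such blocking and replacement arguments are standard for correlated random matrices [15].

In the matrix models of Ref. [10], the ordered index is summed over. In a Hessian it labels the rows and columns, so one would expect a self-consistent equation that depends on $t$. Lemma 2 shows that this dependence cancels, which is why the limit factorizes.

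### Sketch of the Proofs of Theorems 2–4

Theorems 2 and 3 follow from the fixed-point equation for $g$, together with the law of inertia. For Theorem 4 we examine windows of bounded size. Most windows have some choice of angles that supplies almost only new directions. Since Gram determinants are trigonometric polynomials, typical angles do so too. Testing independence at Clifford points is an idea from Ref. [16].

---

# Supplementary Information

## I. Preliminaries

Write $h=\nabla^2\mathcal L$, and let $\mathbb C^+$ be the upper half-plane. All estimates are for large $n$. We use the following published results.

- **(F1)** [17, Theorem 5]. Average $U^{\otimes q}\otimes\bar U^{\otimes q}$ over a Haar-random gate on a uniformly chosen edge of the line. On the orthogonal complement of the $\mathrm U(d)$-invariant vectors, this average has norm at most $1-c/(nq^{11})$.
- **(F2)** [18]. Let $F$ be a real function of independent Haar unitaries in $\mathrm U(d)$ that is $\kappa$-Lipschitz for the $\ell^2$ sum of Frobenius distances. Then $\Pr(|F-\mathbb EF|>x)\le2e^{-cdx^2/\kappa^2}$.
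- **(F3)** [19]. Independent positive semidefinite $D\times D$ matrices satisfy $\mathbb E\|\sum Z_\beta\|\le2\|\sum\mathbb EZ_\beta\|+C\log D\;\mathbb E\max\|Z_\beta\|$.
- **(F4)** [11, Theorem 14.4]. Let $\nu$ and $\tau$ have compact support, and let $\tau$ have $R$-transform $\sum_p\kappa_pz^{p-1}$. The $p$-th moment of $\nu\boxtimes\tau$ is $\sum_\pi\prod_{I\in\pi}\kappa_{|I|}\prod_{I'\in\pi^c}\int x^{|I'|}d\nu$. The sum is over noncrossing partitions of $p$ points, and $\pi^c$ is the Kreweras complement.
- **(F5)** [20]. Let $\Pi_k$ be orthogonal projectors, each commuting with all but $c_0$ of the others. If $\sum_k(1-\Pi_k)\ge\Delta$ on the complement of their common fixed space, then their product has norm at most $(1+\Delta/c_0^2)^{-1/2}$ there.

We also use the rank inequality: a perturbation of relative rank $\eta$ changes an eigenvalue distribution function by at most $\eta$. Likewise, moving a mass $\eta$ of $\nu$ changes the distribution function of $\nu\boxtimes\tau$ by at most $2\eta$.

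**Lemma 1.** *The residual determines a linear map $\Phi$ from Hermitian matrices to $\mathbb R^D$ and a real $D\times D$ matrix $J$, with $D\le3N$, $|\Phi(H)|\le\sqrt2\|H\|$ and $\|J\|=O(1)$. With $y_j=\Phi(\tilde H_j)$, they satisfy*

$$h_{ij}=y_i^{\mathsf T}Jy_j\qquad(i\ge j), \tag{S1}$$

*up to a symmetric matrix of rank at most two in the case of compilation. For traceless $H,H'$ and a Haar unitary $f$,*

$$\mathbb E\,\Phi(f^\dagger Hf)\Phi(f^\dagger H'f)^{\mathsf T}=\langle H,H'\rangle\,\Sigma,\qquad\|\Sigma\|=O(1/N),\quad\|\Sigma-\mathbb 1/N\|_1=O(1/d). \tag{S2}$$

*Proof.* We have $\partial_jU=-iU\tilde H_j$, and $\partial_i\partial_jU=-U\tilde H_i\tilde H_j$ for $i\ge j$.

For the energy, write $O_f\psi=\mathcal L\psi+\sigma\psi_\perp$, with $\psi_\perp$ a unit vector orthogonal to $\psi$. For $i\ge j$,

$$\begin{aligned}h_{ij}&=2\operatorname{Re}\langle\psi|\tilde H_iO_f\tilde H_j-O_f\tilde H_i\tilde H_j|\psi\rangle\\&=2\operatorname{Re}\langle\tilde H_i\psi|(O_f-\mathcal L)|\tilde H_j\psi\rangle-2\sigma\operatorname{Re}\langle\tilde H_i\psi_\perp|\tilde H_j\psi\rangle.\end{aligned} \tag{S3}$$

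Take $\Phi(H)=(H\psi,H\psi_\perp)\in\mathbb R^{4d}$. In an eigenbasis of $O_f$, the matrix $J$ is a direct sum of blocks $\begin{pmatrix}s&0\\-\alpha&0\end{pmatrix}$, two for each eigenvalue, with $(s,\alpha)$ as in Eq. (1).

For compilation, the products of first derivatives of $\operatorname{Tr}W$ form a matrix of rank at most two. The remainder is $2\sqrt{1-\mathcal L}\operatorname{Re}\operatorname{Tr}[W\tilde H_i\tilde H_j]/d$. Take $\Phi$ to be the identity on Hermitian matrices, with inner product $\langle\cdot,\cdot\rangle$. In an eigenbasis of $W$, each entry above the diagonal gives a block $\begin{pmatrix}s&\alpha\\-\alpha&s\end{pmatrix}$, with $(s,\alpha)$ as in Eq. (2). Each diagonal entry gives a scalar block $s$, with $\alpha=0$.

By Schur's lemma, $\Sigma=\Phi_0\Phi_0^{\mathsf T}/(d^2-1)$, where $\Phi_0$ is the restriction of $\Phi$ to traceless matrices. This proves (S2) for compilation. For the energy, $\Sigma$ equals $d/(2d^2-2)$ on pairs of vectors orthogonal to $\psi$ and $\psi_\perp$, and is $O(1/d)$ on the remaining eight dimensions. ∎

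We discard the rank-two term from now on. Let $S$ and $A$ be the symmetric and antisymmetric parts of $J$, and put $J(t,t')=S+\operatorname{sgn}(t-t')A$. Define

$$c_p=\int_{[0,1]^{p-1}}\operatorname{Tr}\big[J(t_1,t_2)J(t_2,t_3)\cdots J(t_p,t_1)\big]\,dt_2\cdots dt_p,\qquad c_1=\operatorname{Tr}S.$$

**Lemma 2.** *The number $c_p$ does not depend on $t_1\in(0,1)$. Moreover, $c_p/N$ converges to the coefficient of $z^{p-1}$ in $\mathbb E\,T_{s,\alpha}(z)$.*

*Proof.* We treat each block of $J$ separately. A scalar block gives $c_p=s^p$, as required. For a $2\times2$ block we may assume, by continuity, that $A$ is invertible.

For small $z$, let $\rho$ be the Neumann series solving

$$\rho(t)=J(t,t_1)+z\int_0^1J(t,t')\rho(t')\,dt'.$$

Then $\operatorname{Tr}\rho(t_1)=\sum_pc_pz^{p-1}$. Away from $t_1$ we have $\rho'=2zA\rho$, and the one-sided limits at $t_1$ are $\rho(t_1)\pm A$. With $Q=1+z\int\rho$, the endpoint values are $\rho(1)=(S+A)Q$ and $\rho(0)=(S-A)Q$. Hence

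$$\rho(t_1)+A=e^{-2zA(1-t_1)}(S+A)Q,\qquad\rho(t_1)-A=e^{2zAt_1}(S-A)Q.$$

Set $\Delta(z)=e^{-2zA}(S+A)-(S-A)$. Subtracting the two equations gives $Q=2\Delta^{-1}Ae^{-2zAt_1}$. Since $\operatorname{Tr}A=0$ and $\Delta'=-2A(\Delta+S-A)$,

$$\operatorname{Tr}\rho(t_1)=2\operatorname{Tr}[(S-A)\Delta^{-1}A]=-\partial_z\log\det\Delta .$$

This does not depend on $t_1$.

Write $A^2=-a^2\mathbb 1$. Then $e^{zA}\Delta=2A[\cos az-S\sin(az)/a]$ and $\det e^{zA}=1$. For an energy block, $a=\alpha/2$, $\operatorname{Tr}S=s$ and $\det S=-a^2$. The determinant of the bracket is therefore

$$\cos\alpha z-(s/\alpha)\sin\alpha z,$$

whose negative logarithmic derivative is $T_{s,\alpha}(z)$. For a compilation block the determinant is the square of this expression, which accounts for both orders of $(\varphi,\varphi')$. Summing over blocks and dividing by $N$ proves the lemma. ∎

**Lemma 3.** *For an efficiently universal QNN, the average of $U^{\otimes q}\otimes\bar U^{\otimes q}$ over one layer has norm at most $1-1/\mathrm{poly}(n,q)$ on the complement of the invariant vectors.*

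*Proof.* The average is $\Pi_K\cdots\Pi_1$, where $\Pi_k$ projects orthogonally onto the vectors fixed by the $k$-th gate. Let $v_0$ be a unit vector in the complement. Put $v_k=\Pi_kv_{k-1}$ and

$$\epsilon=1-|v_K|^2=\sum_k|v_k-v_{k-1}|^2.$$

Then $|v_0-v_k|\le\sqrt{K\epsilon}$, so every gate moves $v_0$ by at most $2\sqrt{K\epsilon}$. By Definition 1, every neighboring two-qubit gate moves it by at most $\mathrm{poly}(n)\sqrt\epsilon$. Now (F1) forces $\epsilon\ge1/\mathrm{poly}(n,q)$. ∎

## II. Proof of Theorem 1

### Step 1: Cutting the circuit

Divide the circuit into $B$ blocks of $\ell$ layers, each preceded by a buffer of $b=\lfloor\sqrt\ell\rfloor$ layers. End with a buffer of between $b$ and $2b+\ell$ layers. A block has $m=K\ell=d^{o(1)}$ parameters, and $M'=Bm=(1-o(1))M$.

Let $G_\beta$ be the Gram matrix of the $\tilde H_j$ in block $\beta$. It depends only on the angles of that block. Fix $\Lambda>1$ that is not an atom of $\nu$. Let $P_\beta$ be the spectral projector of $G_\beta$ for $[0,\Lambda]$, and put $\hat G_\beta=P_\beta G_\beta$.

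Let $h'$ be obtained from $h$ by deleting the buffer indices and multiplying by $\bigoplus_\beta P_\beta$ on both sides. Since $\operatorname{Tr}G_\beta=m$, the distribution functions of $h$ and $h'$ differ by at most $2/\Lambda+o(1)$.

Let $\nu^\Lambda$ be $\nu$ with its mass above $\Lambda$ moved to zero. It suffices to prove that the spectrum of $h'$ converges to $\nu^\Lambda\boxtimes\tau_\gamma$, and then let $\Lambda\to\infty$.

### Step 2: Haar buffers

In Steps 2–4, we replace the buffers by independent Haar unitaries. Let $f_\beta$ be the unitary of everything preceding block $\beta$. Then $f_1,\dots,f_B$ and $U$ are independent Haar unitaries, independent of the block angles.

In ensemble (A), we condition on $U$. By (F2), $\mathcal L$ and $\sigma^2$ concentrate at the mean and variance of $o$. It therefore suffices to treat ensemble (B). The estimates below are uniform in the residual.

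Condition on the block angles. Within block $\beta$ we have $y_j=\Phi(f_\beta^\dagger H_j^0f_\beta)$ for fixed operators $H_j^0$. Let $Z$ be a fixed complex matrix with $\|Z\|\le1$. For $i,j$ in this block, $y_i^{\mathsf T}Zy_j$ is $\mathrm{poly}(n)$-Lipschitz in $f_\beta$. By (S2) and (F2),

$$\Pr\Big(\big|y_i^{\mathsf T}Zy_j-(G_\beta)_{ij}\operatorname{Tr}Z/N\big|>d^{-1/4}\Big)\le e^{-d^{1/3}}. \tag{S4}$$

Consequently, the $D\times m$ matrix $Y_\beta=[y_j]_{j\in\beta}P_\beta$ satisfies, for every fixed $Z$,

$$\mathbb E\big\|Y_\beta^{\mathsf T}ZY_\beta-\hat G_\beta\operatorname{Tr}Z/N\big\|\le d^{-1/5}\|Z\|. \tag{S5}$$

Let $h''$ have blocks $Y_\beta^{\mathsf T}J(\beta,\beta')Y_{\beta'}$. It differs from $h'$ only in the diagonal blocks. Apply (S4) with $Z$ proportional to $A$ and with $Z=\mathbb 1$. Outside an event of probability $d^{O(1)}e^{-d^{1/3}}$, we get

$$\|h'-h''\|=o(1),\qquad\max_\beta\|Y_\beta\|^2\le3\Lambda+1.$$

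Let $Y=[Y_1,\dots,Y_B]$. By (S2), $\|\mathbb EYY^{\mathsf T}\|=O(1)$, so (F3) gives $\mathbb E\|Y\|^2=O(n)$. The function $\|Y\|$ is $d^{o(1)}$-Lipschitz in $(f_\beta)_\beta$, and hence concentrates by (F2).

Taking the strictly lower block-triangular part of a matrix increases its norm by a factor of at most $\lceil\log_2B\rceil$, by dyadic splitting. Thus $\|h''\|\le O(n)\|Y\|^2$, and

$$\Pr(\|h'\|>n^3)\le e^{-d^{1/4}}. \tag{S6}$$

### Step 3: Gaussian blocks

Let $\Xi_\beta$ be independent $D\times m$ matrices with independent centered Gaussian entries of variance $1/N$. The matrices $\Xi_\beta\hat G_\beta^{1/2}$ also satisfy (S5). We substitute them for the $Y_\beta$ one at a time.

Fix $z\in\mathbb C^+$. At the stage that replaces block $\beta$, let $h^\circ$ be the current matrix with that block removed. Let $\Gamma=[J(\beta,\beta')Y_{\beta'}]_{\beta'\ne\beta}$, formed from the current blocks. By the Schur complement formula, the trace of the resolvent is

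$$\operatorname{Tr}(z-h^\circ)^{-1}+\operatorname{Tr}\big[(1+Y_\beta^{\mathsf T}Z_2Y_\beta)(z-Y_\beta^{\mathsf T}Z_1Y_\beta)^{-1}\big], \tag{S7}$$

where

$$Z_1=S+\Gamma(z-h^\circ)^{-1}\Gamma^{\mathsf T},\qquad Z_2=\Gamma(z-h^\circ)^{-2}\Gamma^{\mathsf T}.$$

These matrices are independent of $Y_\beta$ and have norm $O(1+\|\Gamma\|^2)$. Step 2 and the standard Gaussian norm bound give $\mathbb E\|\Gamma\|^4\le\mathrm{poly}(n)$.

Since $\operatorname{Im}Z_1\le0$, the last inverse in (S7) has norm at most $1/\operatorname{Im}z$. The same bound holds for $(z-\hat G_\beta\operatorname{Tr}Z_1/N)^{-1}$. By (S5), replacing each $Y_\beta^{\mathsf T}Z_aY_\beta$ by $\hat G_\beta\operatorname{Tr}Z_a/N$ changes the expectation of (S7) by at most $m\,d^{-1/5}\mathrm{poly}(n)$.

This holds both for the original block and for its Gaussian substitute. Summing over $\beta$ and dividing by $M'=Bm$, we see that the expected Cauchy transform changes by $o(1)$.

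Now remove the conditioning on the block angles. The $Y_\beta$ remain independent, and resampling one changes $h''$ by rank at most $2m$. By the Efron–Stein inequality, the Cauchy transform of $h''$ has variance $O(1/B)$. It remains to find the expected spectrum of the Gaussian model.

### Step 4: Moments

Diagonalize each $\hat G_\beta$, listing its eigenvalues $a_j$ in random order. By orthogonal invariance, the Gaussian model has the same spectral law as the matrix with entries

$$\sqrt{a_ia_j}\;\xi_i^{\mathsf T}J(\beta_i,\beta_j)\,\xi_j. \tag{S8}$$

Here $\beta_j$ is the block containing $j$, and the $\xi_j$ are independent Gaussian vectors of covariance $\mathbb 1/N$. Each $a_j$ has law $\nu_n^\Lambda\to\nu^\Lambda$, and those from different blocks are independent.

Expand the expected normalized $p$-th moment by Wick's formula. A pairing of the $2p$ Gaussian vectors leaves $v$ free indices and contracts the factors $J$ into $w$ traces. Its contribution is $O(N^{v+w-p-1})$.

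Form a graph whose vertices are the free indices and the traces, with one edge for each of the $p$ pairs. This graph is connected, so $v+w\le p+1$, with equality exactly for trees. As for Wishart matrices, these trees correspond to noncrossing partitions $\pi$ of the $p$ factors $J$. Each part of $\pi$ gives a trace in cyclic order, and the free indices correspond to the parts of $\pi^c$.

Up to an error $O(1/B)$, the free indices lie in distinct blocks. The weights $a_j$ then contribute the moments of $\nu_n^\Lambda$ indexed by $\pi^c$, and the block labels may be replaced by independent uniform times.

Root the tree at an index and integrate the times starting from the leaves. By Lemma 2, a trace with $q$ factors contributes $c_q$, *whatever the time of its parent*. Since $v-1=\sum_{I\in\pi}(|I|-1)$, the limiting moment is

$$\sum_\pi\prod_{I\in\pi}\kappa_{|I|}\prod_{I'\in\pi^c}\int x^{|I'|}d\nu^\Lambda,\qquad\kappa_q=\gamma^{q-1}\lim_n c_q/N.$$

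We have $|\kappa_q|\le C^q$. Taking all $a_j=1$ shows that the $\kappa_q$ are the free cumulants of a compactly supported law, and Lemma 2 identifies its $R$-transform as Eq. (3). By (F4), the general limit is $\nu^\Lambda\boxtimes\tau_\gamma$. This proves the claim for Haar buffers.

### Step 5: Restoring the buffers

Fix $x\in\mathbb R$, and let $\chi_0$ be the characteristic function of $\nu^\Lambda\boxtimes\tau_\gamma$ at $x$. Put $\chi=\operatorname{Tr}e^{ixh'}/M'$, and let $\chi_q$ be its Taylor polynomial of degree $q-1$, with $q=2n^4$. Then

$$|\chi-\chi_q|\le\varepsilon_q:=\frac{|x|^q\operatorname{Tr}[(h')^q]}{q!\,M'}.$$

With Haar buffers, (S6) and the deterministic bound $\|h'\|\le d^{O(1)}$ give $\mathbb E\varepsilon_q^2\to0$. Steps 2–4 then give $\mathbb E|\chi_q-\chi_0|^2\to0$.

Fix the block angles and all buffers except one, whose unitary is $u$. The projectors $P_\beta$ do not depend on $u$. By (S1) in ensemble (B), and by the first line of (S3) in ensemble (A), each entry of $h'$ is a polynomial in $u$ and $\bar u$. Its monomials have equal degree, at most three, in $u$ and in $\bar u$. The absolute values of its coefficients sum to at most $d^{O(1)}$.

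Thus $\varepsilon_q^2$ and $|\chi_q-\chi_0|^2$ are polynomials of the same kind, with degree at most $6q$ and coefficient sum at most $d^{O(q)}$. By Lemma 3, restoring the true buffers one at a time changes their expectations by at most

$$(B+1)\,d^{O(q)}e^{-b/\mathrm{poly}(n)}.$$

This tends to zero because $b$ grows faster than every polynomial in $n$. Hence $\chi\to\chi_0$ in probability for the true circuit, for every $x$. This gives weak convergence in probability. ∎

## III. Proof of Theorem 2

For $\alpha\ne0$ we can write

$$T_{s,\alpha}(u)=|\alpha|\cot(r-|\alpha|u),\qquad r=\operatorname{arccot}(s/|\alpha|)\in(0,\pi).$$

In all cases, $T_{s,\alpha}$ maps each half-plane into its closure, and $|T_{s,\alpha}(u)|\le|\alpha|+1/|\operatorname{Im}u|$. By analytic continuation,

$$z=1/g(z)+\mathbb E\,T_{s,\alpha}(\gamma g(z))\qquad\text{for all }z\in\mathbb C^+. \tag{S9}$$

**Part 1.** The variance is $\kappa_2=\gamma\,\mathbb E[s^2+\alpha^2]$, and $\kappa_p=O(\gamma^{p-1})$. All standardized free cumulants of order $p\ge3$ therefore vanish in the limit.

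**Part 2.** By (S9), $1/g(z)$ is a fixed point of the self-map $w\mapsto z-\mathbb E\,T_{s,\alpha}(\gamma/w)$ of $\mathbb C^+$. It is the only one, by the Schwarz lemma. As $\gamma\to\infty$, this map converges locally uniformly to the constant $z+i\,\mathbb E|\alpha|$. By Hurwitz's theorem, $g(z)\to(z+i\,\mathbb E|\alpha|)^{-1}$, which is the transform of the stated Cauchy law.

**Part 3.** Suppose that $\tau_\gamma$ is supported in $[0,\infty)$. As $z$ runs over $(-\infty,0)$, the number $u=-\gamma g(z)$ increases through an interval $(0,u_1)$, with nonzero derivative. Equation (S9) then continues $\mathbb E\,T_{s,\alpha}$ analytically, with real values, across $(-u_1,0)$.

The Nevanlinna measure of $\mathbb E\,T_{s,\alpha}$ is the expected counting measure of the poles of $T_{s,\alpha}$. By Stieltjes inversion, there is almost surely no pole in $(-u_1,0)$. Whenever $\alpha\neq0$ there is a negative pole, so $u_1<\infty$. It follows that $zg(z)\to0$ as $z\uparrow0$.

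On the other hand, $uT_{s,\alpha}(-u)\le1$ before the first pole. Indeed, it equals $x\cot(r+x)\le x\cot x$ with $x=|\alpha|u$, or $su/(1+su)$ when $\alpha=0$. Hence (S9) gives $zg(z)\ge1-1/\gamma>0$, a contradiction. ∎

## IV. Proof of Theorem 3

Put $\alpha=\sin2r$ and $\zeta(z)=-\gamma\alpha g(z)\in\mathbb C^+$. Equation (S9) becomes

$$z/\alpha=k(\zeta):=\cot(r+\zeta)-\gamma/\zeta. \tag{S10}$$

**Reduction to $\tau_\gamma$.** An atom of $\tau_\gamma$ at $x$ would force $\operatorname{Im}\zeta(x+i\eta)\to\infty$ as $\eta\downarrow0$. Then $k(\zeta)\to-i$, contradicting (S10). So $\tau_\gamma$ has no atoms.

Suppose first that $\nu$ is supported in $[\epsilon,\Lambda]$, and realize $\nu\boxtimes\tau_\gamma$ by (S8) with independent $a_j$ of law $\nu$. By Ostrowski's quantitative law of inertia, the weights multiply each ordered eigenvalue by a number in $[\epsilon,\Lambda]$. Thus $\nu\boxtimes\tau_\gamma$ and $\tau_\gamma$ give equal masses to each of $(-\infty,0)$, $\{0\}$ and $(0,\infty)$.

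By the rank inequality, the same holds for every $\nu$ without an atom at zero. Applying Theorem 1 along subsequences, we find that the fraction of negative eigenvalues converges to $\iota=\tau_\gamma((-\infty,0))$.

**When Eq. (5) holds.** On $(0,\pi-r)$, the derivative $k'(x)$ has the sign of $\gamma-x^2/\sin^2(r+x)$, and $x/\sin(r+x)$ increases from $0$ to $\infty$. Hence $k$ rises from $-\infty$, with positive derivative, to its maximum $k_0$.

The inverse of this branch continues $\zeta(z)$ analytically, with real values, along $(-\infty,\alpha k_0)$. By Stieltjes inversion, $\tau_\gamma$ has no mass there. Take $x=\arccos\sqrt\gamma-r$, which is at least $\sqrt{\gamma(1-\gamma)}$. Then

$$k_0\ge k(x)=\sqrt{\gamma/(1-\gamma)}-\gamma/x\ge0,$$

so $\iota=0$.

**When Eq. (5) fails.** Suppose that the self-map $F(\zeta)=\gamma\tan(r+\zeta)$ of $\mathbb C^+$ has no fixed point. Its Denjoy–Wolff point is not $\infty$, since $F(iy)\to i\gamma$. It is therefore a real fixed point $x$ with

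$$F'(x)=\gamma+x^2/\gamma\le1.$$

This forces $\gamma\le1$ and $|x|\le1/2$. Put $y=r+x$. If $y>\pi/2$, then $x=\gamma\tan y<0$ and $r>\pi/2$, which is excluded. So $|y|<\pi/2$, and $F'(x)\le1$ reads $\cos^2y\ge\gamma$. On this range $y-\gamma\tan y$ is increasing, with maximum $r_c(\gamma)$. Since $r=y-\gamma\tan y>0$, Eq. (5) holds, a contradiction.

Thus $F$ has a fixed point $\zeta_0\in\mathbb C^+$. It is unique and $|F'(\zeta_0)|<1$, because $F$ is not an automorphism. For $z\in\mathbb C^+$, the point $\zeta(z)$ is the unique fixed point of the self-map $\zeta\mapsto\gamma/(\cot(r+\zeta)-z/\alpha)$. By the implicit function theorem, $\zeta(z)$ extends analytically to $z=0$ with value $\zeta_0$. Hence $\tau_\gamma$ has positive density near zero, and $\iota>0$.

Finally, for $z\in\mathbb C^+$,

$$\int\log(z-x)\,d\tau_\gamma(x)=zg-1-\log g+\frac1\gamma\log\frac{\sin(r+\zeta)}{\sin r}.$$

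Indeed, both sides have derivative $g$ by (S10), and both equal $\log z+o(1)$ at infinity. Take imaginary parts as $z\to0$, using $\arg g=\arg\zeta-\pi$. The left side tends to $\pi(1-\iota)$, which gives Eq. (6). ∎

## V. Proof of Theorem 4

**Universality and mixing.** Two layers contain each CZ gate twice. These gates commute and square to the identity, so moving them to the end of the period removes them. What remains is a period of $K=8(n-1)$ Pauli rotations, each acting on at most three adjacent qubits.

The generators include all $X_i$, $Y_i$ and $X_iZ_{i+1}$. By the Euler and Cartan decompositions, each neighboring two-qubit gate is a product of $O(1)$ such rotations. This proves efficient universality.

Now take $q=2$, and let $\Pi_e$ be the Haar average over gates on the edge $e$. A gate generated by $H_k$ moves a vector $v$ by at most $2|(1-\Pi_k)v|$. The same decompositions therefore give $\sum_e(1-\Pi_e)\le C\sum_k(1-\Pi_k)$. By (F1) and (F5), the second-moment operator of a period has norm at most $\lambda<1$ off the invariant vectors, with $\lambda$ independent of $n$.

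**A Clifford point.** Set every $Y$ angle to $0$ and every $X$ angle to $\pi/4$. Up to signs, each single-qubit gate then exchanges $Y$ and $Z$. We claim that the $\tilde H_j$ are distinct Pauli strings, as long as their backward light cones avoid the ends of the line.

Just after its CZ gate, the four generators of a brick are $X$ and $Y$ on its two qubits. Just before it, they are $XZ$, $YZ$, $ZX$ and $ZY$. Follow one of these strings backward in time. Its rightmost letter sits on the right qubit of the brick just crossed. After the next single-qubit gate there are two cases.

- The letter is $X$ or $Y$. The next CZ gate extends the string to the right.
- The letter is $Z$. It commutes with the next CZ gate, turns into $Y$, and survives the following one.

In both cases we return to the starting situation, so the right end never retreats. The same holds for the left end. The string therefore never becomes a single-qubit operator, and cannot coincide with a generator of an earlier brick. Bricks in the same row have disjoint supports, so the claim follows.

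**Windows.** Fix $\eta>0$, and consider the circuit of Definition 2, with its $m=K\ell$ vectors $\tilde H_j$. Choose integers $q_1,q_2,q_3$, independent of $n$, with

$$\lambda^{q_1}\le\eta,\qquad q_1\le\eta q_2,\qquad q_2\le\eta q_3.$$

Cut the circuit into slabs of $q_2$ periods, and the line into intervals of $q_3$ qubits. A *window* is the trapezoid of bricks in a slab that starts over an interval and shrinks by one qubit per row on each side. Call a vector *late* if it belongs to a window and comes after the first $q_1$ periods of its slab. All but $O(\eta)m$ vectors are late.

Order the windows slab by slab. Within a slab, work in the Heisenberg frame of its first instant. The vectors of a window $\omega$ then depend only on its own angles $\boldsymbol\varphi$. Let $V_\omega$ be the span of the vectors from earlier slabs and earlier windows. It is independent of $\boldsymbol\varphi$.

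Let $\Gamma_\omega(\boldsymbol\varphi)$ be the Gram matrix of the late vectors of $\omega$, projected onto $V_\omega^\perp$. Let $\delta_\omega$ be the minimum over $\boldsymbol\varphi$ of the number of its eigenvalues below $1/2$. We claim that

$$\sum_\omega\mathbb E\,\delta_\omega=O(\eta)\,m. \tag{S11}$$

Fix a slab, and let $\Pi$ project onto the span of all vectors up to its end. Split $\Pi$ into the orthogonal projectors onto the new directions supplied by each earlier period and by the slab itself. Their ranks are at most $K$ and $q_2K$, respectively.

A projector created $a$ periods before the slab has since been conjugated by $a$ independent periods. The traceless part of its expectation thus has Frobenius norm at most $\lambda^a\sqrt K$. Summing over $a$, the traceless part of $\mathbb E\Pi$ has Frobenius norm $O(\sqrt{q_2K})$.

As a test point, draw fresh angles for the first $q_1$ periods of the slab, giving a unitary $u$, and use the Clifford point afterwards. The late vectors become $u^\dagger P_ju$, with distinct Pauli strings $P_j$. Since $u$ is independent of $\Pi$, the Cauchy–Schwarz inequality gives

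$$\mathbb E\sum_j\big|\Pi(u^\dagger P_ju)\big|^2\le O(\lambda^{q_1})\,q_2K+\frac{m\,q_2K}{d^2-1}=O(\eta)\,q_2K.$$

At the test point, each $\mathbb 1-\Gamma_\omega$ is positive semidefinite. The traces of these matrices add up to at most $\sum_j|\Pi(u^\dagger P_ju)|^2$, and $\delta_\omega\le2\operatorname{Tr}[\mathbb 1-\Gamma_\omega]$. Summing over slabs proves (S11).

**From one point to typical points.** Condition on $V_\omega$, and let $p$ be the size of $\Gamma_\omega$. By the definition of $\delta_\omega$, some principal minor of order $p-\delta_\omega$ is at least $4^{-p}$ for some $\boldsymbol\varphi$. This minor is a trigonometric polynomial whose degree and number of variables are bounded in terms of $\eta$ alone.

A nonzero trigonometric polynomial vanishes only on a null set, and the unit sphere of this finite-dimensional space of polynomials is compact. Hence there is $c=c(\eta)\in(0,1)$ such that the minor exceeds $c$ with probability at least $1-\eta$. When it does, we keep the vectors that index it. We discard all other vectors. By (S11), the expected number discarded is $O(\eta)m$.

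By successive orthogonal projection, the Gram determinant of the kept vectors is at least the product of the selected minors, and so at least $c^m$. Their Gram matrix has trace at most $m$, so any product of its eigenvalues is at most $e^m$. It therefore has at most $m\log(e/c)/\log(1/\epsilon)$ eigenvalues below $\epsilon$. By interlacing,

$$\limsup_n\nu_n([0,\epsilon))\le O(\eta)+\frac{\log(e/c)}{\log(1/\epsilon)}.$$

Letting $\epsilon\to0$ and then $\eta\to0$ shows that no limit point of $\nu_n$ has an atom at zero. ∎
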